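# Cross-Validation for Sieve Regression: A Short Proof of IMSE Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hansen (2014) showed that a least-squares sieve estimator selected by leave-one-out cross-validation has asymptotically the same integrated mean-squared error (IMSE) as the best candidate. We give a short, self-contained proof under conditions implied by his: a bounded regression function, a density bounded below on a box, errors with bounded conditional eighth moments and variances bounded below, limits on the size and number of the models, and a small-ball condition on the regressors. The proof appends the approximation error to the regressor vector, so that one sample second-moment matrix governs both the criterion and the IMSE.

The same estimates prove Hansen's optimality theorem for jackknife model averaging of nested models over a fixed weight grid. Eight moments suffice however fine the grid is.

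## 1 Introduction

A sieve regression cannot be computed until its order has been chosen, and cross-validation is a standard way to choose it. One justification is Theorem 3 of Hansen (2014). Under moment, growth and small-ball conditions, the IMSE of the selected model, divided by the smallest IMSE among the candidates, converges in probability to one. The errors may be heteroskedastic and the models need not be nested.

Hansen's proof, the only one we know, has three layers. A theorem of Hansen and Racine (2012) gives optimality for the in-sample risk conditional on the regressors. A theorem of Hansen (2015), based on a Hilbert-space Rosenthal inequality, approximates the IMSE. A five-term expansion, with a separate moment calculation for each term, connects the two risks.

Our proof uses neither theorem and does not pass through the in-sample risk. We stack the regressors, their variance-weighted copy and the rescaled approximation error in one vector. A single number $\delta$, the estimation error in the second-moment matrix of this vector, bounds all the fluctuations due to the design. When $\delta$ is small, the cross-validation criterion reduces to one linear form and two quadratic forms in the errors. The same $\delta$, with a short bound on the inverse design matrix, gives the IMSE. The outside tools are the matrix Bernstein inequality, Whittle's inequality and Markov's inequality for polynomials.

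We also obtain Hansen's Theorem 5, on averaging nested models with weights in $\{0,1/N,\dots,1\}$. It follows from the estimates for single models, with no union bound over weight vectors. This lowers the required number of moments from $4(N+1)$ to eight.

Our small-ball condition is weaker than Hansen's, and it admits power series of growing degree when the density is also bounded above. Both conditions fail for splines with interior knots. For such splines we obtain optimality for the asymptotic IMSE formula only. Section 8 explains this point.

The ingredients have precedents. Combining Whittle's (1960) inequality with a union bound is the method of Li (1987) and Andrews (1991). Matrix concentration was applied to series estimators by Cohen, Davenport and Leviatan (2013), Belloni, Chernozhukov, Chetverikov and Kato (2015), and Chen and Christensen (2015). Adjoining the residual to the regressors is familiar from sketched least squares; see Woodruff (2014).

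Our bound on the inverse design matrix uses a standard covering argument. A similar argument for polynomials of fixed degree appears in Storn (2026, Appendix A), and Mourtada (2022) has sharper bounds under a uniform small-ball condition. Cheng, Ing and Yu (2015) used a lower bound on the non-zero weights to replace averaging risks by selection risks, and we borrow that idea.

Section 2 sets out the model. Sections 3 and 4 approximate the IMSE and the cross-validation criterion. Sections 5 and 6 state the optimality theorems, and Section 7 summarizes. The assumptions are in Section 8 and the proofs in Section 9. Numbered results of Hansen (2014) refer to the August 2012 manuscript.

## 2 Sieve Regression Model and Estimation

Let $(y_i,x_i)$, $i=1,\dots,n$, be independent and identically distributed, with

$$
y_i=g(x_i)+e_i,\qquad \mathbb E(e_i\mid x_i)=0,\qquad \mathbb E(e_i^2\mid x_i)=\sigma^2(x_i). \tag{1}
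$$

The regressor has density $f$ on $\mathcal X\subset\mathbb R^q$. For functions on $\mathcal X$ we write $\|\cdot\|_2$ for the $L^2(f)$ norm and $\|\cdot\|_\infty$ for the supremum norm. For vectors $|\cdot|$ is the Euclidean norm. For matrices $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm.

Model $m\in\{1,\dots,M_n\}$ is the space $V_m$ spanned by a vector $z_m(x)$ of $K_m\ge1$ linearly independent functions. Let $g_m$ be the $L^2(f)$ projection of $g$ on $V_m$. Set $r_m=g-g_m$, $\phi_m=\|r_m\|_2$ and $z_{mi}=z_m(x_i)$. The least-squares estimator is

$$
\widehat g_m(x)=z_m(x)'\Big(\sum_{i=1}^n z_{mi}z_{mi}'\Big)^{-1}\sum_{i=1}^n z_{mi}y_i .
$$

## 3 Integrated Mean Squared Error

The risk of model $m$ is $IMSE_n(m)=\mathbb E\|\widehat g_m-g\|_2^2$. With $Q_m=\mathbb E z_{mi}z_{mi}'$ and $\Omega_m=\mathbb E z_{mi}z_{mi}'\sigma^2(x_i)$, define

$$
T_m=\operatorname{tr}(Q_m^{-1}\Omega_m),\qquad A_m=n\phi_m^2+T_m. \tag{2}
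$$

Then $A_m/n$ is squared bias plus asymptotic variance, which Hansen denotes $IMSE_n^*(m)$. Our first result is his Theorem 1, reproved under our conditions. Assumption 1 collects the boundedness, moment and growth conditions, and Assumption 2 is the small-ball condition.

**Theorem 1** *Under Assumptions 1 and 2,*

$$
\max_{m\le M_n}\frac{|n\,IMSE_n(m)-A_m|}{A_m}\longrightarrow0 .
$$

## 4 Cross-Validation

Let $\tilde e_{mi}$ be the error in predicting $y_i$ from model $m$ fitted without observation $i$. The criterion is

$$
CV_n(m)=\frac1n\sum_{i=1}^n\tilde e_{mi}^2,
$$

and $\widehat m$ is any minimizer. We show below that, with probability tending to one, all these fits exist. On the remaining event the choice of $\widehat m$ is arbitrary.

**Theorem 2** *Under Assumption 1,*

$$
\max_{m\le M_n}\frac{\big|n\,CV_n(m)-\sum_{i=1}^n e_i^2-A_m\big|}{A_m}\xrightarrow{p}0 .
$$

The sum $\sum_i e_i^2$ is common to all models. Hence $A_{\widehat m}/\min_m A_m\xrightarrow{p}1$, even without the small-ball condition.

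## 5 Asymptotic Optimality of Cross-Validation Selection

The main theorem combines the two approximations. As in Hansen (2014), $IMSE_n(\widehat m)$ is the non-random function $IMSE_n(\cdot)$ evaluated at the selected index.

**Theorem 3** *Under Assumptions 1 and 2, as $n\to\infty$,*

$$
\frac{IMSE_n(\widehat m)}{\min_{m\le M_n}IMSE_n(m)}\xrightarrow{p}1 .
$$

Hansen's Assumptions 1–3 imply ours, so this contains his Theorem 3.

## 6 Asymptotic Optimality of JMA Averaging

For non-negative weights $w$ summing to one, put

$$
IMSE_n(w)=\mathbb E\Big\|\sum_m w_m\widehat g_m-g\Big\|_2^2,\qquad
CV_n(w)=\frac1n\sum_{i=1}^n\Big(\sum_m w_m\tilde e_{mi}\Big)^2 .
$$

Fix an integer $N\ge1$, and let $\mathcal H_n$ be the set of such $w$ with entries in $\{0,1/N,\dots,1\}$. Let $\widehat w$ minimize $CV_n(w)$ over $\mathcal H_n$. This is jackknife model averaging (JMA) on the grid used in Hansen's Theorem 5.

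**Theorem 4** *Under Assumptions 1 and 2, if $V_1\subset\dots\subset V_{M_n}$ and $N$ is fixed, then*

$$
\frac{IMSE_n(\widehat w)}{\min_{w\in\mathcal H_n}IMSE_n(w)}\xrightarrow{p}1 .
$$

The only property of the grid that we use is that non-zero weights are at least $1/N$. We make no claim about minimization over the whole simplex.

## 7 Summary

Under Assumptions 1 and 2, the IMSE and the recentered cross-validation criterion have the same uniform approximation, $A_m/n$. One augmented second-moment matrix controls the design in both cases. Optimality of selection follows at once. For nested models and a fixed grid, optimality of averaging needs only a little more algebra.

## 8 Regularity Conditions

Throughout, $c$ and $C$ are positive constants that may change from line to line and do not depend on $m$ or $n$.

We use the usual conventions for the two sieves.

- A *power series* consists of polynomials of degree at most $d_j$ in the $j$th variable, where $\prod_j(1+d_j)\le CK_m$. Examples are tensor products and the first $K_m$ monomials ordered by total degree.
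- A *spline* consists of piecewise polynomials of fixed degree on a partition of $\mathcal X$ into boxes, each of volume at least $c/K_m$. Evenly spaced knots are an example.

Let $\xi_n=\min_{m\le M_n}A_m$, and let $\overline q_n\ge1$ be the largest number of candidate models sharing one dimension.

**Assumption 1**

1. *$\mathcal X$ is a product of compact intervals, and $f\ge c$ on $\mathcal X$.*
2. *$g$ is bounded.*
3. *$\sigma^2(x)\ge\underline\sigma^2>0$ and $\mathbb E(e_i^8\mid x_i)\le C$.*
4. *The models are power series with $K_m^4\le Cn$, or splines with $K_m^3\le Cn$.*
5. *$\overline q_n=o(\xi_n)$.*

**Assumption 2** *There are $\alpha>0$ and $\psi<\infty$ such that, for every $m$, every $p\in V_m$ with $\|p\|_2=1$, and every $u>0$,*

$$
\mathbb P(|p(x_i)|\le u)\le\psi u^{\alpha/K_m}.
$$

Assumption 1 follows from Hansen's Assumptions 1.1, 1.2, 1.4, 1.5, 3.1 and 3.2, for any value of his $N\ge 1$. Assumption 2 follows from his Assumption 1.3, which has the bound $\psi u^\alpha$ for $u\le\eta$: replace $\psi$ by $\max(\psi,1,\eta^{-\alpha})$. We do not use his leverage condition 3.3 or his smoothness condition 4.2.

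Assumptions 1.1 and 1.4 enter only through Lemma 1, so the theorems hold for any sieve satisfying the conclusion of that lemma. Hansen's proof takes as given that $\sup_m\|r_m\|_\infty<\infty$, and that $\sup_x z_m(x)'Q_m^{-1}z_m(x)$ is $O(K_m^2)$ for power series and $O(K_m)$ for splines. With his growth conditions, these imply the conclusion of Lemma 1. Our conventions therefore exclude no sieve that his argument covers.

There is a reason for weakening the small-ball condition. On $[0,1]$ the polynomial $x^d/\|x^d\|_2$ tends to zero at every $x<1$ as $d\to\infty$. Hansen's version therefore fails for power series of unbounded degree.

Assumption 2 does hold for power series if $f$ is also bounded above. Brudnyi and Ganzburg (1973) showed that a polynomial of total degree at most $d$ satisfies

$$
\|p\|_\infty\le\big(4q\operatorname{vol}(\mathcal X)/\operatorname{vol}(E)\big)^d\sup_E|p|
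$$

for every $E\subset\mathcal X$ of positive volume. Taking $E=\{|p|\le u\}$ and using $\|p\|_\infty\ge\|p\|_2=1$ gives $\mathbb P(|p(x_i)|\le u)\le Cu^{1/d}$, where we may take $1\le d\le CK_m$.

A spline space with an interior knot contains a non-zero function that vanishes with positive probability. It violates both small-ball conditions, and its design matrix is singular with positive probability. Theorem 2 and the conclusion $A_{\widehat m}/\min_mA_m\xrightarrow{p}1$ still apply to it.

## 9 Technical Proofs

Change basis in each model so that $Q_m=I$. This affects none of the quantities in the theorems. We drop the subscript $m$ when one model is in view. All order symbols are uniform over models. For instance, $U=o_p(A)$ means $\max_m|U_m|/A_m\xrightarrow{p}0$.

By Assumption 1.3, $\sigma^2(x)\le\overline\sigma^2$ for some constant $\overline\sigma^2$. Thus $\underline\sigma^2K\le T\le\overline\sigma^2K$ and $\underline\sigma^2K\le A\le Cn$. Assumption 1.5 gives $\xi_n\to\infty$. Grouping the models by dimension,

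$$
\sum_{m\le M_n}A_m^{-2}\le\overline q_n\int_0^\infty\frac{dt}{\max(\xi_n,\underline\sigma^2t)^2}=\frac{2\overline q_n}{\underline\sigma^2\xi_n}\longrightarrow0. \tag{3}
$$

We use three classical inequalities.

*Markov's polynomial inequality* (Borwein and Erdélyi, 1995, Chapter 5). A polynomial of degree $d$ on an interval of length $L$ satisfies $\sup|p'|\le2d^2L^{-1}\sup|p|$.

*Matrix Bernstein inequality* (Tropp, 2012, Theorem 1.4). If $v_i\in\mathbb R^k$ are iid, $|v_i|^2\le B$ and $G=\mathbb Ev_iv_i'$, then

$$
\mathbb P\Big(\Big\|\frac1n\sum_{i=1}^n v_iv_i'-G\Big\|\ge t\Big)\le2k\exp\Big(-\frac{nt^2}{2B(\|G\|+t/3)}\Big). \tag{4}
$$

This is the cited theorem applied to $\pm(v_iv_i'-G)$, which have norm at most $B$ and second moment at most $BG$.

*Whittle's inequality* (Whittle, 1960, Theorem 2). If $\boldsymbol e$ has independent, centered entries with uniformly bounded eighth moments, then for a fixed vector $a$ and matrix $S$,

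$$
\mathbb E(a'\boldsymbol e)^4\le C|a|^4,\qquad \mathbb E(\boldsymbol e'S\boldsymbol e-\mathbb E\boldsymbol e'S\boldsymbol e)^4\le C\|S\|_F^4. \tag{5}
$$

**Lemma 1** *Under Assumption 1,*

$$
K\le Cn^{1/3},\qquad \sup_x|z(x)|^2\le C\sqrt n,\qquad \|r\|_\infty^2\le C(1+\sqrt n\,\phi^2). \tag{6}
$$

**Proof:** The first bound is immediate. Let $p\in V$. Choose a closed box of the partition, and a point $x^*$ in it, at which the absolute value of the polynomial piece equals $\|p\|_\infty$. For a power series the box is $\mathcal X$. Let $L_j$ be its side lengths and $d_j$ the degrees.

Apply Markov's polynomial inequality in each coordinate. It shows that $|p|\ge\|p\|_\infty/2$ on the part of the box where $|x_j-x_j^*|\le L_j/(4q(1+d_j)^2)$ for all $j$. This set has probability at least $c/K^2$ for a power series and $c/K$ for a spline, hence at least $c/\sqrt n$ in both cases.

For any bounded function $b$ we have $|p-b|\ge\|p\|_\infty/2-\|b\|_\infty$ on this set. Therefore

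$$
\|p\|_\infty\le2\|b\|_\infty+Cn^{1/4}\|p-b\|_2 .
$$

Take $b=0$ and $p=\ell'z$ with $|\ell|=1$ for the second bound. Take $b=g$ and $p=g_m$ for the third. ■

We now define the augmented matrix. Let $Z$ have rows $z_i'$, let $\boldsymbol r$ and $\boldsymbol e$ stack the $r(x_i)$ and the $e_i$, and let $X=(x_1,\dots,x_n)$. Set

$$
\widehat Q=\frac1nZ'Z,\qquad \widehat\Omega=\frac1n\sum_i z_iz_i'\sigma^2(x_i),\qquad \widehat\gamma=\frac1nZ'\boldsymbol r,
$$

$$
v_i=\begin{pmatrix}z_i\\ \sigma(x_i)z_i\\ \sqrt{n/A}\;r(x_i)\end{pmatrix},\qquad
\delta=\Big\|\frac1n\sum_i v_iv_i'-\mathbb Ev_iv_i'\Big\| .
$$

No block of a matrix has larger norm than the matrix, and $\mathbb Ez_ir(x_i)=0$. Reading off four blocks gives

$$
\|\widehat Q-I\|\le\delta,\qquad \|\widehat\Omega-\Omega\|\le\delta,\qquad n|\widehat\gamma|^2\le\delta^2A,\qquad \big||\boldsymbol r|^2-n\phi^2\big|\le\delta A. \tag{7}
$$

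**Lemma 2** *Under Assumption 1, $\max_m\delta_m\xrightarrow{p}0$, and $\max_m\mathbb E\delta_m^k\to0$ for each $k\ge1$.*

**Proof:** By (6) and $c\le A\le Cn$,

$$
|v_i|^2\le C(\sqrt n+n/A)\le Cn/\sqrt A .
$$

The norm of $\mathbb Ev_iv_i'$ is at most the sum of the norms of its three diagonal blocks, which is at most $2+\overline\sigma^2$. The dimension is $2K+1\le CA$. So (4) gives

$$
\mathbb P(\delta\ge t)\le CA\exp\big(-c\sqrt A\,t^2/(1+t)\big).
$$

For fixed $t>0$ this is $O(A^{-2})$, and the first claim follows from (3). For each $\varepsilon>0$ there is also a $c_\varepsilon>0$ such that

$$
\mathbb E\delta^k\le\varepsilon^k+CA\int_\varepsilon^\infty kt^{k-1}e^{-c_\varepsilon t\sqrt A}\,dt .
$$

The last term tends to zero uniformly, because $A\ge\xi_n\to\infty$. ■

**Lemma 3** *Under Assumptions 1 and 2, for all large $n$ and all $m\le M_n$, $\widehat Q$ is almost surely invertible and $\mathbb E\|\widehat Q^{-1}\|^4\le C$.*

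**Proof:** Let $s=\min_{|\ell|=1}|Z\ell|/\sqrt n$, so that $\|\widehat Q^{-1}\|^4=s^{-8}$. It suffices to show that $\mathbb P(s\le t)\le t^9$ for $0<t\le1/2$.

Let $\zeta=Cn^{1/4}\ge1$ bound $|z(x)|$, as in (6). The map $\ell\mapsto|Z\ell|/\sqrt n$ is $\zeta$-Lipschitz. By comparison of volumes, the unit sphere has a $(t/\zeta)$-net with at most $(3\zeta/t)^K$ points.

If $s\le t$, some point $\ell$ of the net has $|Z\ell|^2\le4nt^2$, and then $|\ell'z_i|\le3t$ for at least half of the observations. A union bound over net points and subsets of observations gives

$$
\mathbb P(s\le t)\le(3\zeta/t)^K\,2^n\big(\psi(3t)^{\alpha/K}\big)^{n/2}\le t^9\big(e^{C_1}t^{\alpha/(4K)}\big)^n
$$

for a constant $C_1>0$. Here we used $K\log(3\zeta)\le Cn$ and, for large $n$, $K+9\le\alpha n/(4K)$. This proves the claim for $t\le t_0=e^{-4C_1K/\alpha}$.

For $t_0<t\le1/2$, apply (4) to $z_i$ alone. Since $K\le Cn^{1/3}$, for large $n$,

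$$
\mathbb P(s\le t)\le\mathbb P(\|\widehat Q-I\|\ge3/4)\le2Ke^{-c\sqrt n}\le t_0^9\le t^9 .\qquad■
$$

**Proof of Theorem 1:**

Define $\nu_m(x)=z_m(x)'Z_m'\boldsymbol e/n$ and $\overline g_m=g_m+\nu_m$. Then $\nu_m$ is orthogonal to $r_m$ and $n\mathbb E\|\nu_m\|_2^2=T_m$. Hence $n\mathbb E\|\overline g_m-g\|_2^2=A_m$ exactly.

The coefficient vector of $\widehat g_m-\overline g_m$ is $\widehat Q^{-1}\{\widehat\gamma+(I-\widehat Q)Z'\boldsymbol e/n\}$. Given $X$, the vector $Z'\boldsymbol e/\sqrt n$ has mean zero and covariance $\widehat\Omega$. By (7), $\operatorname{tr}\widehat\Omega\le T+K\delta\le CA(1+\delta)$, and so

$$
n\mathbb E\big(\|\widehat g_m-\overline g_m\|_2^2\mid X\big)\le\|\widehat Q^{-1}\|^2\big(n|\widehat\gamma|^2+\delta^2\operatorname{tr}\widehat\Omega\big)\le CA\|\widehat Q^{-1}\|^2(\delta^2+\delta^3).
$$

Take expectations, and use the Cauchy–Schwarz inequality with Lemmas 2 and 3:

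$$
n\mathbb E\|\widehat g_m-\overline g_m\|_2^2=o(A_m). \tag{8}
$$

The triangle inequality for the norm $(n\mathbb E\|\cdot\|_2^2)^{1/2}$ completes the proof. ■

**Proof of Theorem 2:**

Consider the event $\{\delta\le1/2\}$. It depends only on $X$, and by Lemma 2 it holds for all models at once with probability tending to one. On it, $\|\widehat Q^{-1}\|\le2$ and $\|\widehat Q^{-1}-I\|\le2\delta$.

Let $P$ be the projection on the columns of $Z$. Write $h_i$ for its diagonal entries, $H=\operatorname{diag}(h_i)$, and $\mu=(I-P)\boldsymbol r$. On this event, (6) and (7) give

$$
\begin{aligned}
h_i&=z_i'\widehat Q^{-1}z_i/n\le Cn^{-1/2},\\
|\mu|^2&=|\boldsymbol r|^2-n\widehat\gamma'\widehat Q^{-1}\widehat\gamma=n\phi^2+O(\delta A),\\
\tau:=\textstyle\sum_ih_i\sigma^2(x_i)&=\operatorname{tr}(\widehat Q^{-1}\widehat\Omega)=T+O(\delta A).
\end{aligned} \tag{9}
$$

Both $\boldsymbol e'P\boldsymbol e$ and $\boldsymbol e'H\boldsymbol e$ have conditional mean $\tau$. Moreover $|\mu|^2\le CA$ and $\|H\|_F^2\le\|P\|_F^2=K\le CA$. By (5), each of $\mu'\boldsymbol e$, $\boldsymbol e'P\boldsymbol e-\tau$ and $\boldsymbol e'H\boldsymbol e-\tau$ has conditional fourth moment at most $CA^2$.

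The probability that $\delta\le1/2$ and one of the three exceeds $\varepsilon A$ in absolute value is therefore at most $C\varepsilon^{-4}A^{-2}$. Summing over models by (3), and using (9) and Lemma 2,

$$
\mu'\boldsymbol e=o_p(A),\qquad \boldsymbol e'P\boldsymbol e=T+o_p(A),\qquad \boldsymbol e'H\boldsymbol e=T+o_p(A).
$$

The least-squares residual vector is $\widehat{\boldsymbol e}=\mu+(I-P)\boldsymbol e$. Hence

$$
|\widehat{\boldsymbol e}|^2=|\boldsymbol e|^2+|\mu|^2+2\mu'\boldsymbol e-\boldsymbol e'P\boldsymbol e=|\boldsymbol e|^2+n\phi^2-T+o_p(A). \tag{10}
$$

Also $|\widehat{\boldsymbol e}-\boldsymbol e|^2=|\mu|^2+\boldsymbol e'P\boldsymbol e=O_p(A)$. The bound on $h_i$ then gives $|H^{1/2}(\widehat{\boldsymbol e}-\boldsymbol e)|^2=o_p(A)$, and by the triangle inequality

$$
\widehat{\boldsymbol e}'H\widehat{\boldsymbol e}=T+o_p(A). \tag{11}
$$

For large $n$ we have $h_i<1$, so every leave-one-out fit exists. If $y_i$ is replaced by its leave-one-out prediction $y_i-\tilde e_i$, the full-sample fit becomes the leave-one-out fit (Craven and Wahba, 1979). By linearity, $y_i-\tilde e_i=(y_i-\widehat e_i)-h_i\tilde e_i$, that is, $\tilde e_i=\widehat e_i/(1-h_i)$.

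Since $(1-h_i)^{-2}=1+h_i(2+O(n^{-1/2}))$, equations (10) and (11) yield

$$
n\,CV_n(m)=|\widehat{\boldsymbol e}|^2+\big(2+O(n^{-1/2})\big)\widehat{\boldsymbol e}'H\widehat{\boldsymbol e}=|\boldsymbol e|^2+n\phi^2+T+o_p(A).\qquad■
$$

**Proof of Theorem 3:**

By Theorems 1 and 2 there is a sequence $\varepsilon_n\xrightarrow{p}0$ such that, for all $m\le M_n$,

$$
\big|CV_n(m)-|\boldsymbol e|^2/n-IMSE_n(m)\big|\le\varepsilon_n\,IMSE_n(m).
$$

Compare $\widehat m$ with a minimizer of $IMSE_n$. When $\varepsilon_n<1$, the ratio in the theorem lies between $1$ and $(1+\varepsilon_n)/(1-\varepsilon_n)$. ■

**Proof of Theorem 4:**

Put $A_{ml}=n\phi_{\max(m,l)}^2+T_{\min(m,l)}$ and $A(w)=\sum_{m,l}w_mw_lA_{ml}$. All terms are non-negative, and $w_m\le Nw_m^2$ on $\mathcal H_n$. Therefore

$$
\sum_mw_mA_m\le N\sum_mw_m^2A_m\le NA(w). \tag{12}
$$

We show that $A(w)$ approximates both the risk and the criterion. Let $m\le l$.

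For the risk, nesting gives $\langle r_m,r_l\rangle=\phi_l^2$, where $\langle\cdot,\cdot\rangle$ is the $L^2(f)$ inner product. Since $\langle\nu_l,p\rangle=n^{-1}\sum_ip(x_i)e_i$ for every $p\in V_l$, nesting also gives $\langle\nu_m,\nu_l\rangle=\|\nu_m\|_2^2$. The functions $\nu_m$ have mean zero, so

$$
n\mathbb E\Big\|\sum_mw_m\overline g_m-g\Big\|_2^2=A(w).
$$

By convexity, (8) and (12),

$$
n\mathbb E\Big\|\sum_mw_m(\widehat g_m-\overline g_m)\Big\|_2^2=o(A(w)).
$$

Thus $n\,IMSE_n(w)=A(w)(1+o(1))$ uniformly on $\mathcal H_n$.

For the criterion, nesting and (10) give, uniformly over pairs,

$$
|\widehat{\boldsymbol e}_m-\widehat{\boldsymbol e}_l|^2=|\widehat{\boldsymbol e}_m|^2-|\widehat{\boldsymbol e}_l|^2=(n\phi_m^2-T_m)-(n\phi_l^2-T_l)+o_p(A_m+A_l).
$$

Let $\tilde{\boldsymbol e}_m$ stack the $\tilde e_{mi}$. By (9) and (11), in each model $|\tilde{\boldsymbol e}-\widehat{\boldsymbol e}|^2\le Cn^{-1/2}\widehat{\boldsymbol e}'H\widehat{\boldsymbol e}=o_p(A)$. The last display is $O_p(A_m+A_l)$, so the same expansion holds for $|\tilde{\boldsymbol e}_m-\tilde{\boldsymbol e}_l|^2$. Together with Theorem 2, this gives

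$$
\tilde{\boldsymbol e}_m'\tilde{\boldsymbol e}_l=\tfrac12\big(|\tilde{\boldsymbol e}_m|^2+|\tilde{\boldsymbol e}_l|^2-|\tilde{\boldsymbol e}_m-\tilde{\boldsymbol e}_l|^2\big)=|\boldsymbol e|^2+A_{ml}+o_p(A_m+A_l).
$$

Multiply by $w_mw_l$, sum over all pairs, and apply (12). The result is

$$
n\,CV_n(w)=|\boldsymbol e|^2+A(w)(1+o_p(1))
$$

uniformly on $\mathcal H_n$. The comparison in the proof of Theorem 3 now applies with $w$ in place of $m$. ■
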